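\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Err}{\mathcal E}
\newcommand{\tO}{\widetilde O}
\newcommand{\hsp}{h_{\rm spiral}}
\newcommand{\hld}{h_{\rm load}}
\newcommand{\hbx}{h_{\rm box}}
\newcommand{\hfl}{h_{\rm floor}}
\newcommand{\hop}{h_{\rm opt}}

\title{No Shortcut to the Right Answer:\\ The Limits of Server Optimizers in Federated Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

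\begin{document}
\maketitle

\begin{abstract}
Federated averaging is commonly paired with server momentum, adaptive steps, or extrapolation. On quadratic objectives this is justified, because the averaged local update is the gradient of a surrogate that the server can minimize at an accelerated rate. We prove that beyond quadratics no deterministic server obtains this acceleration. Consider $\mu$-strongly convex, $L$-smooth clients whose root-mean-square gradient at the global minimizer is at most $\zeta$. The server may have unlimited memory and may choose the broadcast model, the number of local gradient steps, and their stable step sizes adaptively. When $L/\mu$ exceeds a fixed polynomial in the number of rounds $R$, the minimax distance to the global minimizer is $\zeta/(\mu\sqrt R)$ up to logarithmic factors. Plain averaging attains this rate. In contrast, error $O(\zeta/(\mu R))$ is attainable on quadratics, and with proximal local updates on the whole class. Local gradient descent and proximal updates, which have the same bias--conditioning frontier on quadratics, are therefore separated quadratically in rounds. The lower bound uses two clients whose local trajectories follow logarithmic spirals in coordinates that cancel under averaging.
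\end{abstract}

\section{Introduction}
\label{sec:intro}
A federated method combines a local rule with a server optimizer, and much of its design effort goes into the server. In FedAvg, clients run gradient descent from a broadcast model and the server averages the results \citep{mcmahan2017}. Later methods keep the local rule and treat the average displacement as a gradient, to which they apply momentum, adaptive preconditioning, or extrapolation \citep{hsu2019,slowmo2020,reddi2021,fedexp2023,mangold2025}. The aim is to obtain the benefits of local computation and of acceleration together.

The quadratic theory supports this aim. Averaged local updates are then gradients of a surrogate objective \citep{charles2021}. \citet{wang2026} shows that the least worst-case bias at surrogate condition number $\chi$ is $\zeta(L-\mu\chi)/(2\mu L\sqrt\chi)$, and that local gradient descent and proximal updates both attain it. Plain averaging needs about $\chi$ rounds to minimize the surrogate, so the frontier suggests error $\zeta/(\mu\sqrt R)$ after $R$ rounds. Momentum needs about $\sqrt\chi$ rounds, which suggests $\zeta/(\mu R)$. Wang's analysis leaves out finite local steps on nonquadratic objectives, local parameters that change between rounds, and optimality in finite time. We address these together by asking how accurate any server can be after $R$ rounds of local gradient descent.

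Our main result shows that the slower rate is the true one. Let $\Err_R$ be the smallest worst-case distance to the global minimizer that a deterministic server can guarantee. For absolute constants $c_0,C_0>0$ and every $R\geq2$,
\begin{equation}
 \frac{c_0\,\zeta}{\mu\sqrt R\,\log^4(2R)}\ \leq\ \Err_R\ \leq\ \frac{\zeta}{\mu\sqrt{R+1}}
 \qquad\text{whenever } L/\mu\geq(2R)^{C_0}.
 \label{eq:intro}
\end{equation}
Some polynomial condition on $L/\mu$ is necessary. One local step returns the exact global gradient, so accelerated gradient descent makes the error decay exponentially in $R\sqrt{\mu/L}$. Equation~\eqref{eq:intro} determines the best guarantee that is uniform in the condition number, which is the kind of guarantee that local computation makes possible.

\paragraph{Contributions.}
Three results determine what a server can gain. First, we prove the lower bound in \eqref{eq:intro} for all deterministic servers and all adaptive schedules of local work (Sections~\ref{sec:spiral} and~\ref{sec:lower}). Second, we match it by plain averaging, through a one-round inequality that also bounds the fixed-point bias of FedAvg beyond quadratics (Section~\ref{sec:averaging}). Third, we compare it with the rate $O(\zeta/(\mu R))$ of accelerated surrogate methods (Section~\ref{sec:surrogate}). Uniformly in $L$, reaching distance $\varepsilon\zeta/\mu$ takes $\widetilde\Theta(\varepsilon^{-2})$ rounds of local gradient descent and only $O(\varepsilon^{-1})$ rounds of proximal updates. The proximal term of FedProx \citep{li2020} thus supplies something that no server can reconstruct from unpenalized local steps.

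\subsection{Related work}
Existing lower bounds either fix the server rule or also cover proximal methods. \citet{woodworth2020}, \citet{glasgow2022}, and \citet{patel2024,patel2026} prove lower bounds for Local SGD itself; \citet{patel2024} allow a constant outer step size. These results do not apply to servers with memory. The bounds of \citet{arjevani2015} and \citet{woodworth2016} cover broad algorithm classes, but those classes contain local proximal solves. They therefore cannot separate the two local rules.

Two known obstructions anticipate our result without implying it. \citet{charlesrush2022} show that the FedAvg update need not be a gradient field. \citet{devolder2014} show that fast methods must accumulate the errors of an adversarial inexact oracle. Our oracle is not free to choose its errors: it is exact gradient descent on a fixed convex function, and the server chooses how long it runs. \citet{khaled2025} prove upper bounds for outer momentum with homogeneous data. SCAFFOLD and ProxSkip add control variates to the local steps \citep{karimireddy2020,mishchenko2022} and lie outside our model.

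The proof draws on several classical ideas. The maximum of shifted coordinates and the resisting oracle are due to \citet{nemirovski1983}. The binary-tree encoding of an order is the usual dyadic device for triangular truncation \citep[cf.][]{kwapien1970}. That convex gradient trajectories can keep turning is known from \citet{baillon1978} and \citet{bolte2022}. Our use of such turning to limit what an entire local run reveals is, to our knowledge, new.

\section{Client objectives, server optimizers, and minimax error}
\label{sec:setup}
We keep the heterogeneity budget of \citet{wang2026} and enlarge both the objective class and the server. All vector norms are Euclidean.

\subsection{Objective class and heterogeneity}
Fix $0<\mu<L$ and $\zeta>0$. A population consists of finitely many $\mu$-strongly convex functions $f_i:\R^d\to\R$ with $L$-Lipschitz gradients, and weights $p_i>0$ that sum to one. Let $x_*$ minimize $F=\sum_ip_if_i$ and put $g_i=\nabla f_i(x_*)$, so that $\sum_ip_ig_i=0$. The population is admissible if
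\[
 \zeta_*^2:=\sum_ip_i\norm{g_i}^2\leq\zeta^2 .
\]

\subsection{Servers and their worst-case error}
The server controls every parameter of local gradient descent. It knows $\mu,L,\zeta,R,d$, and the weights. In each round it selects a model $x$, an integer $K\geq1$, and step sizes $\eta_0,\ldots,\eta_{K-1}\in(0,2/L]$. Each client computes
\begin{equation}
 y_{i,0}=x,\qquad y_{i,k+1}=y_{i,k}-\eta_k\nabla f_i(y_{i,k}).
 \label{eq:local}
\end{equation}
For every $k\leq K$, the server receives the average $\sum_ip_iy_{i,k}$ and the individual scalars $f_i(y_{i,k})$ and $\norm{y_{i,k}-x}$. Its selections, and its output $\hat x$ after $R$ rounds, are arbitrary deterministic functions of the earlier replies.

With exact gradients and full participation, this model contains FedAvg with heavy-ball or Nesterov server momentum, FedAdam, FedYogi, and FedExP. It also contains line searches, quasi-Newton servers, step-size decay, and Richardson--Romberg extrapolation.

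\begin{definition}[Minimax error]
$\Err_R$ is the infimum over servers of the supremum of $\norm{\hat x-x_*}$ over all dimensions and admissible populations.
\end{definition}

\begin{theorem}[Minimax error of local gradient descent]
\label{thm:main}
Let $R\geq2$. Then $\Err_R\leq\zeta/(\mu\sqrt{R+1})$. There are absolute constants $c_0,C_0>0$ such that, if $L/\mu\geq(2R)^{C_0}$,
\[
 \Err_R\geq\frac{c_0\,\zeta}{\mu\sqrt R\,\log^4(2R)} .
\]
The lower bound holds for two equally weighted clients in dimension $O(R)$.
\end{theorem}

\section{Rates attained by averaging and by surrogate objectives}
\label{sec:upper}
We first establish the two rates being compared. Plain averaging attains $R^{-1/2}$ on the whole class. Momentum attains $R^{-1}$ whenever the local rule supplies a surrogate with the bias of the quadratic frontier.

\subsection{Plain averaging beyond quadratics}
\label{sec:averaging}
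One inequality captures both the contraction and the bias of a round.

\begin{proposition}[One round of averaging]
\label{prop:round}
Run $K$ local steps of size $\eta\leq1/L$ from $x$, and let $x^+=\sum_ip_iy_{i,K}$. Set $\gamma=(1-\eta\mu)^K$ and $\theta=(1-\gamma)/(2-\gamma)$. Then
\begin{equation}
 \norm{x^+-x_*}^2\leq(1-2\theta)\norm{x-x_*}^2+\theta^2\zeta_*^2/\mu^2 .
 \label{eq:round}
\end{equation}
\end{proposition}

\begin{proof}
Translate so that $x_*=0$, and drop the client index. Strong convexity and the descent inequality $f(y_{k+1})\leq f(y_k)-\eta\norm{\nabla f(y_k)}^2/2$ give
\[
 \norm{y_{k+1}}^2\leq(1-\eta\mu)\norm{y_k}^2-2\eta\bigl(f(y_{k+1})-f(0)\bigr).
\]
Unrolling and using $f(y_{k+1})\geq f(y_K)$ yields
\[
 \norm{y_K}^2\leq\gamma\norm x^2-\frac{2(1-\gamma)}\mu\bigl(f(y_K)-f(0)\bigr).
\]
Insert $f(y_K)-f(0)\geq\ip g{y_K}+\mu\norm{y_K}^2/2$, divide by $2-\gamma$, and complete the square:
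\[
 \norm{y_K+\theta g/\mu}^2\leq(1-2\theta)\norm x^2+\theta^2\norm g^2/\mu^2 .
\]
Jensen's inequality and $\sum_ip_ig_i=0$ give \eqref{eq:round}.
\end{proof}

The fixed point of FedAvg therefore has bias at most $\zeta_*\sqrt{(1-\gamma)/2}/\mu$. At $\eta=1/L$, the quadratic surrogate has $\chi=1/(1-\gamma)$. The nonquadratic bound is then $\sqrt2$ times the limit of Wang's frontier as $L\to\infty$.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Every $\theta\in(0,1/2)$ is attained by some $K$ and $\eta\leq1/L$. In the first round, one step from the origin reveals $\nabla F(0)$, and $\norm{x_*}\leq\norm{\nabla F(0)}/\mu$. In the second round, start again from the origin and take $\theta$ close enough to $1/2$ that \eqref{eq:round} is at most $\zeta^2/(3\mu^2)$. In round $r\geq3$, broadcast the previous average and take $\theta=1/r$. Since $(1-2/r)/r+1/r^2\leq1/(r+1)$, the squared error after round $r$ is at most $\zeta^2/(\mu^2(r+1))$.
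\end{proof}

\subsection{Acceleration when a surrogate exists}
\label{sec:surrogate}
In a proximal round, the server selects $x$ and $\lambda\geq0$ and receives the average of the minimizers of $f_i(y)+\lambda\norm{y-x}^2/2$. The next bound follows the standard combination of smoothing and acceleration \citep{nesterov2005,yu2013}. We include it to compare the local rules under the same assumptions.

\begin{proposition}[Accelerated surrogate rate]
\label{prop:fast}
For every $L$ and $R\geq2$, a server attains $\norm{\hat x-x_*}\leq40\zeta/(\mu R)$ with $R$ proximal rounds. The same bound is attained with $R$ rounds of \eqref{eq:local} if all clients are quadratic.
\end{proposition}

\begin{proof}
We claim that, for each $\chi>1$, one round evaluates the gradient of a surrogate with a known smoothness constant, condition number at most $\chi$, and minimizer within $\zeta/(2\mu\sqrt\chi)$ of $x_*$. For quadratics, this is the frontier result of \citet[Section~4.3]{wang2026} when $\chi<L/\mu$, and $K=1$ suffices otherwise.

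For proximal rounds, take $\lambda=(\chi-1)\mu$ and the average of the Moreau envelopes. This function is $\lambda$-smooth and $(\lambda/\chi)$-strongly convex. Put $x_*=0$. At the surrogate minimizer $x$, the client outputs $y_i$ average to $x$ and satisfy $\ip{\lambda(x-y_i)-g_i}{y_i}\geq\mu\norm{y_i}^2$. With $v^2=\sum_ip_i\norm{y_i-x}^2$, averaging gives
\[
 \mu\norm x^2\leq\zeta v-(\lambda+\mu)v^2\leq\zeta^2/(4\mu\chi),
\]
which proves the claim.

Two rounds give error at most $\zeta/\mu$: use $\lambda=0$, or the first two rounds of the preceding proof. Stage $j\geq1$ uses $\chi=4^j$ and starts with error at most $2a$, where $a=2^{-j}\zeta/\mu$. The surrogate minimizer is within $a/2$ of $x_*$, and hence within $5a/2$ of the starting point. The accelerated rate of \citet[Theorem~4.4]{beck2009} and strong convexity show that $k$ gradient evaluations multiply this distance by at most $2\sqrt\chi/(k+1)$. Thus $10\cdot2^j$ rounds give error at most $a$. Stage $j$ ends by round $20\cdot2^j$, so the last completed stage has $2^{-j}\leq40/R$.
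\end{proof}

\section{A gradient trajectory that reveals one coordinate}
\label{sec:spiral}
The difficulty in the lower bound is that a local run normally reveals much more than a gradient. Consider $\max_{j\leq n}(z_j-j/n)$. Its gradient at the origin reveals one coordinate. Gradient flow for unit time lowers about $\sqrt n$ coordinates to a common level and reveals them all. This gain corresponds to the accelerated rate.

To remove the gain, work on a coordinate must lower the scores of all later coordinates at least as much as its own. We first build a selection rule with this property from a skew-symmetric interaction of polylogarithmic size. We then realize the interaction inside a convex function by rotating an auxiliary variable.

Throughout, $n=2^D$, where $D$ exceeds a large absolute constant, and $\tO$ hides factors polynomial in $D$. Let $\Delta$ be the probability simplex in $\R^n$, let $b_j=-j/n$, and let
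\[
 Z_m=\{z\in\R^n:z_j=0\text{ for }j>m\}.
\]
On complex spaces, $\ip w{w'}=\sum_kw_k\overline{w'_k}$, and gradients refer to the real inner product $\re\ip\cdot\cdot$.

\subsection{A selection rule that respects the coordinate order}
A binary tree encodes the order with short vectors. Take the complete binary tree with leaves $1,\ldots,n$ from left to right, and index $\C^{2n-1}$ by its nodes. Define $\beta_j$ to equal $1$ at leaf $j$. At the ancestor of $j$ of height $k\geq1$, it equals $\sqrt k$ if $j$ lies in the left subtree and $\mathrm i\sqrt k$ if $j$ lies in the right subtree. All other entries vanish.

Write $B\pi=\sum_j\pi_j\beta_j$. Then $\norm{\beta_j}\leq D$, and the leaf entries give $\norm{Bx}\geq\norm x$ for $x\in\R^n$. With $N=2D^2$, define for $\pi\in\Delta$
\[
 \Phi(\pi)=\Bigl(B\pi,\sqrt{N-\norm{B\pi}^2}\Bigr)\in\C^{2n},
 \qquad M_{jl}=6\re\ip{\beta_j}{\beta_l}+6D\im\ip{\beta_j}{\beta_l}.
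\]
The last entry of $\Phi$ is a $1$-Lipschitz function of $B\pi$. Hence
\begin{equation}
 \norm{\Phi(\pi)}^2=N,\qquad\norm{\Phi(\pi)-\Phi(\pi')}^2\leq2\norm{B(\pi-\pi')}^2 .
 \label{eq:sphere}
\end{equation}

\begin{lemma}[Ordered selection]
\label{lem:order}
For each $z\in\R^n$ there is a unique $\pi(z)\in\Delta$ whose score vector $\psi(z)=z+b-M\pi(z)$ satisfies
\begin{equation}
 \ip{\pi-\pi(z)}{\psi(z)}\leq0\qquad\text{for all }\pi\in\Delta .
 \label{eq:vi}
\end{equation}
It has the following properties.
\begin{enumerate}
\item[(a)] $\norm{\Phi(\pi(z))-\Phi(\pi(z'))}\leq\norm{z-z'}$.
\item[(b)] Suppose $|z_j|\leq1/(4n)$ for all $j\geq k$. Then $\pi_j(z)=0$ and $\psi_k(z)-\psi_j(z)\geq1/(2n)$ for $j>k$. Setting the entries of $z$ beyond $k$ to zero does not change $\pi(z)$.
\item[(c)] If $\pi_j(z)>0$, then $z_j\geq\max_lz_l-25D^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
A continuous variational inequality on a compact convex set has a solution. Add \eqref{eq:vi} for solutions $\pi,\pi'$ at $z,z'$ and use $x^\top Mx=6\norm{Bx}^2$. This gives
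\[
 6\norm{B(\pi-\pi')}^2\leq\norm{z-z'}\,\norm{\pi-\pi'}.
\]
Uniqueness and (a) follow from $\norm{Bx}\geq\norm x$ and \eqref{eq:sphere}.

For $j\geq l$, the entry $M_{jl}$ depends only on the height $q$ of the lowest common ancestor:
\[
 M_{jl}=6Dq+6\sum_{q'=q+1}^Dq'+6\cdot\mathbf 1\{q=0\}.
\]
This is nondecreasing in $q$, and $q$ is nondecreasing in $j\geq l$. Solve \eqref{eq:vi} on the face $\Delta\cap Z_k$, a problem that involves only $z_1,\ldots,z_k$. For $j>k$, the resulting scores satisfy
\[
 \psi_k-\psi_j=z_k-z_j+\frac{j-k}n+\sum_{l\leq k}(M_{jl}-M_{kl})\pi_l\geq\frac1{2n}.
\]
The solution on the face therefore solves the full problem, which proves (b). Finally, $\pi(z)$ is supported on the largest scores, and $|M_{jl}|\leq12D^2$. This proves (c).
\end{proof}

\subsection{A convex function that follows the rule}
A logarithmic spiral sweeps area at a constant rate, and this rate supplies the skew part of $M$. Set
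\[
 \alpha=\tfrac12-6D\mathrm i,\qquad\Lambda^2=42N|\alpha|^4,\qquad A=N|\alpha|^2+\Lambda^2/4,\qquad H=D^8,\qquad t_0=n^{-28},
\]
with $\Lambda>0$, and let $S(\pi)=\sqrt{9H-\norm\pi^2}$. Note that $A\log(1/t_0)=O(D^7)$.

Add to $z$ a memory $w\in\C^{2n}$, a clock $c\in\R$, and a timer $\tau\in\R$. For $y=(z,w,c,\tau)$, $\pi\in\Delta$, and $s\in[t_0,1]$, define the affine function
\begin{equation}
\begin{aligned}
 \ell_{\pi,s}(y)={}&\ip\pi{z+b}-3\norm{B\pi}^2-\re\ip{\alpha s^{\alpha-1}\Phi(\pi)}w\\
 &-\frac{\Lambda c}{2\sqrt s}-S(\pi)\tau+H-A\log\frac s{t_0},
\end{aligned}
\label{eq:piece}
\end{equation}
and let $\hsp=\max_{\pi,s}\ell_{\pi,s}$. Given $z^\circ$, write $\pi^\circ=\pi(z^\circ)$ and consider the path
\begin{equation}
 y^\circ(t)=\Bigl(z^\circ-(t-t_0)\pi^\circ,\ t^\alpha\Phi(\pi^\circ),\ \Lambda\sqrt t,\ (t-t_0)S(\pi^\circ)\Bigr),\qquad t_0\leq t\leq1 .
 \label{eq:path}
\end{equation}
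Its velocity is $-\nabla\ell_{\pi^\circ,t}$. The next lemma shows that $\ell_{\pi^\circ,t}$ attains the maximum there. Thus \eqref{eq:path} is a gradient flow of $\hsp$ whose $z$-velocity never changes.

\begin{lemma}[Spiral trajectory]
\label{lem:spiral}
Let $z^\circ\in Z_m$ with $m<n$, and let $t\in[t_0,1]$.
\begin{enumerate}
\item[(a)] $\hsp(y^\circ(t))=\ell_{\pi^\circ,t}(y^\circ(t))=\max_jz^\circ_j+H-9H(t-t_0)+O(D^7)$. This value decreases strictly with $t$.
\item[(b)] If $\norm{y-y^\circ(t)}\leq\sqrt t\,n^{-3}$, then every pair $(\pi,s)$ that attains $\hsp(y)$ has $\pi\in Z_{m+1}$. Moreover, $\hsp(y)\leq\hsp(y^\circ(t))+\tO(\norm{y-y^\circ(t)}/\sqrt t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $(\pi,s)$. Put $\xi=\log(t/s)$, $\rho=\norm{B(\pi-\pi^\circ)}$, and $P=\ip{\Phi(\pi)}{\Phi(\pi^\circ)}$. Since $\alpha-1=-\bar\alpha$,
\begin{equation}
\begin{aligned}
 \ell_{\pi,s}(y^\circ(t))={}&\ip\pi{z^\circ+b}-3\norm{B\pi}^2-(t-t_0)\bigl[\ip\pi{\pi^\circ}+S(\pi)S(\pi^\circ)\bigr]\\
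 &-\re\bigl[\alpha e^{\bar\alpha\xi}P\bigr]-\tfrac12\Lambda^2e^{\xi/2}+A\xi+H-A\log(t/t_0).
\end{aligned}
\label{eq:value}
\end{equation}
The vectors $(\pi,S(\pi))$ have squared norm $9H$, and $S$ is $1$-Lipschitz on $\Delta$. The first bracket is therefore at least $9H-\rho^2$, and it equals $9H$ at $\pi=\pi^\circ$. By \eqref{eq:sphere}, $|P|\leq N$ and $\re P=N-\gamma$ with $0\leq\gamma\leq\min\{\rho^2,2N\}$. Also, $\im P=\im\ip{B(\pi-\pi^\circ)}{B\pi^\circ}$.

Let $I=e^{\xi/2}-1-\xi/2\geq0$. The integral form of Taylor's remainder and $\re\bar\alpha=1/2$ give $|e^{\bar\alpha\xi}-1-\bar\alpha\xi|\leq4|\alpha|^2I$. Consequently,
\[
 -\re\bigl[\alpha e^{\bar\alpha\xi}P\bigr]\leq-\frac{N-\gamma}2-6D\im P-|\alpha|^2\xi(N-\gamma)+4N|\alpha|^3I .
\]
The term $A\xi$ in \eqref{eq:value} cancels $-N|\alpha|^2\xi$ and the linear part of $-\Lambda^2e^{\xi/2}/2$. Expanding $\norm{B\pi}^2$ about $\pi^\circ$ and using the definition of $M$ gives
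\begin{align*}
 \ell_{\pi,s}(y^\circ(t))-\ell_{\pi^\circ,t}(y^\circ(t))
 \leq{}&\ip{\pi-\pi^\circ}{\psi(z^\circ)}-2\rho^2+\frac\gamma2+|\alpha|^2\xi\gamma\\
 &+\Bigl(4N|\alpha|^3-\frac{\Lambda^2}2\Bigr)I .
\end{align*}
The first term is nonpositive by \eqref{eq:vi}. If $\xi\leq|\alpha|^{-2}$, then $|\alpha|^2\xi\gamma\leq\rho^2$. Otherwise $I\geq\xi^2/8$, so $|\alpha|^2\xi\gamma\leq2N|\alpha|^4\xi^2\leq16N|\alpha|^4I$. In both cases,
\begin{equation}
 \ell_{\pi,s}(y^\circ(t))-\ell_{\pi^\circ,t}(y^\circ(t))\leq-\rho^2/2-I .
 \label{eq:slack}
\end{equation}
Evaluating \eqref{eq:value} at $(\pi^\circ,t)$ and using Lemma~\ref{lem:order}(c) proves (a).

For (b), the slope of $\ell_{\pi,s}$ has norm $\tO(s^{-1/2})=\tO((1+I)/\sqrt t)$, because $e^{\xi/2}\leq2+2I$. If $(\pi,s)$ attains the maximum at $y$, then \eqref{eq:slack} gives $\rho^2/2+I\leq\tO(n^{-3})(1+I)$. Hence $\rho$ and $|\xi|$ are $\tO(n^{-3/2})$. The slope is then $\tO(t^{-1/2})$, which proves the bound on $\hsp(y)$.

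Suppose that $\pi_j>0$ for some $j>m+1$. Let $v=e_{m+1}-e_j$, where $e_k$ denotes a coordinate vector. The derivative of $\ell_{\pi,s}(y)$ with respect to $\pi$ in the feasible direction $v$ is
\[
 \ip v{z+b}-6\re\ip{Bv}{B\pi}+\frac{\tau\ip v\pi}{S(\pi)}-\re\bigl[\alpha e^{\bar\alpha\xi}\ip{\Phi'(\pi)v}{t^{-\alpha}w}\bigr].
\]
At $(\pi^\circ,t,y^\circ(t))$ it equals $\psi_{m+1}(z^\circ)-\psi_j(z^\circ)$, which is at least $1/(2n)$ by Lemma~\ref{lem:order}(b). Near that point it is $\tO(1)$-Lipschitz in $(B\pi,\xi,z,\tau,t^{-\alpha}w)$. At $(\pi,s,y)$ it is therefore at least $1/(2n)-\tO(n^{-3/2})>0$, which contradicts maximality.
\end{proof}

\section{The lower bound for every server optimizer}
\label{sec:lower}
The spiral controls one continuous trajectory from a prepared state. A server can instead start anywhere and run discrete steps for any length of time. We add four functions that lead every such run into and out of the spiral. We then hide the auxiliary variables by averaging two clients.

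\subsection{The hard objective}
A short loading phase writes the solution of \eqref{eq:vi} into the memory. Add a second timer $\sigma\in\R$, so that $y=(z,w,c,\tau,\sigma)$ has real dimension $5n+3$. Regard $u=(w,c)$ as a real vector. The initial state of the spiral for a point $z'$ is
\[
 \bar u(z')=\bigl(t_0^\alpha\Phi(\pi(z')),\ \Lambda\sqrt{t_0}\bigr),\qquad\norm{\bar u(z')}^2=U:=(N+\Lambda^2)t_0 .
\]
Let $Q=[-4H,4H]^n$, and set
\[
 \nu=n^{-2},\qquad E=n^{-10},\qquad v_0=U/E=(N+\Lambda^2)n^{-18},\qquad\mu_0=n^{-36},\qquad L_0=n^{92}.
\]
Define the convex functions
\begin{align*}
 \hbx(y)&=n^{28}\dist(z,Q),\\
 \hld(y)&=\max_j(z_j+b_j)+H-2\tau-\frac\sigma{\sqrt{v_0}}\\
 &\quad+\max_{z'\in Q}\Bigl\{\nu\ip{z'}z-\frac\nu2\norm{z'}^2+E\Bigl(1-\frac{\ip{\bar u(z')}u}U\Bigr)_+\Bigr\},\\
 \hfl(y)&=\mu_0H(2H-\tau),\\
 \hop(y)&=\hfl(y)+3\mu_0nH\Bigl(\frac1n\sum_jz_j+4H-60\sqrt H\,\tau\Bigr).
\end{align*}
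The hard objective is a regularized Moreau envelope of their maximum:
\begin{equation}
\begin{aligned}
 h&=\max\{\hbx,\ n^9\hld,\ \hsp,\ \hfl,\ \hop\},\\
 f(y)&=\frac{\mu_0}2\norm y^2+\min_{y'}\Bigl\{h(y')+\frac{L_0}2\norm{y'-y}^2\Bigr\}.
\end{aligned}
\label{eq:hard}
\end{equation}
It is $\mu_0$-strongly convex and $(L_0+\mu_0)$-smooth.

A local run meets the first four functions in order. It enters the box, loads the memory, follows the spiral, and drifts toward a point that carries no information. The fifth function determines the global minimizer, and no run sees it while undiscovered coordinates remain.

\begin{proposition}[Two coordinates per local run]
\label{prop:chain}
The function $f$ has the following properties.
\begin{enumerate}
\item[(a)] Let $m\leq n-2$. Start gradient descent at any $z\in Z_m$ with $w,c,\tau,\sigma$ equal to zero. Take any number of steps with arbitrary sizes in $(0,1/(L_0+\mu_0)]$. Then every iterate has $z\in Z_{m+2}$.
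\item[(b)] At $z_*=-3H(1,\ldots,1)$, with the other variables zero, $\nabla f$ has only a $\tau$-component. Its magnitude $\zeta_0$ satisfies $0<\zeta_0\leq181\mu_0nH^{3/2}$.
\end{enumerate}
\end{proposition}

Appendix~\ref{app:chain} proves the proposition. It constructs an explicit reference path, shows that gradient descent stays close to it, and checks that the remaining coordinates have zero gradient nearby.

\subsection{Two clients that hide the auxiliary variables}
Reflecting the auxiliary variables at one client removes them from every average. The server cannot find them, so each new round starts with an empty memory.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Let $n$ be the smallest sufficiently large power of two with $n\geq4R$, so that $n=O(R)$. Choose $C_0$ so that $(2R)^{C_0}\geq2(1+n^{128})$ for all $R\geq2$. Let $d=5n+R+4$.

Given an orthonormal family of $5n+3$ vectors in $\R^d$, write a point as $(z,a,x_\perp)$. Here $z$ holds its coordinates along the first $n$ vectors $q_1,\ldots,q_n$, the vector $a=(w,c,\tau,\sigma)$ holds its coordinates along the others, and $x_\perp$ is the orthogonal remainder. Give weight $1/2$ to each of
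\[
 f_\pm(z,a,x_\perp)=f(z,\pm a)+\frac{\mu_0}2\norm{x_\perp}^2 .
\]
By Proposition~\ref{prop:chain}(b), the global minimizer is $(z_*,0,0)$ and the heterogeneity is $\zeta_0$.

The rescaled clients $(\mu/\mu_0)\omega^2f_\pm(\cdot/\omega)$, with $\omega=\zeta\mu_0/(\mu\zeta_0)$, are $\mu$-strongly convex and have heterogeneity $\zeta$. Their smoothness constant is $\mu(1+n^{128})\leq L/2$. They are therefore admissible, and steps of size at most $2/L$ become steps of size at most $1/(L_0+\mu_0)$ on $f_\pm$. We work with $f_\pm$ and multiply distances by $\omega$ at the end.

We choose the orthonormal family while simulating the server. When it broadcasts $x^r$ in round $r$, choose $q_{2r-1}$ and $q_{2r}$ orthogonal to the earlier vectors and to $x^1,\ldots,x^r$. After it outputs $\hat x$, choose all remaining vectors orthogonal to the earlier ones, to all broadcasts, and to $\hat x$. The dimension permits these choices.

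In the completed family, $x^r$ has $z\in Z_{2r-2}$ and $a=0$. Its components $z$ and $x_\perp$ are already determined in round $r$. The two local runs have identical $z$-components, which lie in $Z_{2r}$ by Proposition~\ref{prop:chain}(a). Their $a$-components are opposite, and each step multiplies $x_\perp$ by $1-\eta_k\mu_0$. The averages, losses, and displacement norms therefore do not depend on vectors chosen after round $r$. Hence the simulation is well defined and agrees with the run on the final population.

The output has $z_j=0$ for $j>2R$. After rescaling,
\[
 \norm{\hat x-x_*}\geq3H\omega\sqrt{n/2}\geq\frac\zeta{100\mu\sqrt{nH}}=\frac\zeta{100\mu\sqrt n\,D^4}.
\]
Since $n=O(R)$ and $D=O(\log(2R))$, the theorem follows.
\end{proof}

\section{Scope and limitations}
\label{sec:scope}
The lower bound is a worst-case statement about very ill-conditioned problems. The proof uses $L/\mu$ of order $R^{128}$, and we have not optimized this exponent or the logarithmic factor. This suffices to exclude every guarantee of the form $\operatorname{polylog}(L/\mu)\,\zeta/(\mu R^{1/2+\delta})$ with $\delta>0$. It does not determine the minimax error when $L/\mu$ lies between $R^2$ and that polynomial, and it does not predict the performance of momentum on a particular task.

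The model also matters. The server is deterministic, clients share a starting point and a schedule, and model vectors are seen only through their average, as under secure aggregation. The result does not cover servers that inspect individual client models, control variates, or local momentum and adaptive steps. The hard objectives are far from quadratic, so assumptions on third derivatives may permit faster rates.

\paragraph{Conclusion.}
On quadratics, local gradient descent and proximal updates pay the same price in bias, and momentum accelerates both. On smooth strongly convex objectives, only proximal updates keep that acceleration uniformly in the condition number. For local gradient descent, plain averaging with a decreasing amount of local work is optimal among deterministic servers up to logarithmic factors.

\subsection*{AI use statement}
An AI system developed the results and wrote this manuscript. The proofs have not been checked by a proof assistant, a numerical experiment, or an independent expert.

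\appendix
\section{Every local run reveals at most two coordinates}
\label{app:chain}
This appendix proves Proposition~\ref{prop:chain}. Write
\[
 \varepsilon_0=n^{-18},\qquad\delta_0=n^{-17}=\sqrt{t_0}\,n^{-3},\qquad G=n^{28}.
\]
Gradient descent will stay within $\tO(\varepsilon_0)$ of a reference path, and the undiscovered coordinates will be inactive within distance $\delta_0$ of that path.

We use three facts about the smoothing in \eqref{eq:hard}. First, $n^9\hld$ is $\tO(n^{18})$-Lipschitz and $\hsp$ is $\tO(n^{14})$-Lipschitz, and all five functions in $h$ are $G$-Lipschitz. Second, if $y^\flat$ attains the minimum in \eqref{eq:hard}, then
\begin{equation}
 \nabla f(y)-\mu_0y=L_0(y-y^\flat)\in\partial h(y^\flat),\qquad\norm{y-y^\flat}\leq G/L_0 .
 \label{eq:prox}
\end{equation}
Third, say that one of the five functions \emph{dominates} at $y$ if it exceeds the others there by more than $2G^2/L_0=2\mu_0$. It is then the only maximal function at $y^\flat$, and \eqref{eq:prox} is one of its subgradients at $y^\flat$.

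\subsection{The reference path}
Fix $z^\circ\in Q\cap Z_m$ with $m\leq n-2$, so that $0\leq\max_jz_j^\circ\leq4H$. The path has three parts. On all of them $\norm w\leq\sqrt N\,c/\Lambda$. Since $\Lambda^2\geq N$, it follows that
\begin{equation}
 \ip{\bar u(z')}u\geq0\qquad\text{for all }z'\in Q .
 \label{eq:cone}
\end{equation}
When \eqref{eq:cone} holds and $z\in Q$, the maximum over $z'$ in $\hld$ lies in $[0,1]$.

\paragraph{Loading.}
At time $v/n^9$, let
\[
 z=z^\circ,\qquad u=\min\{v/v_0,1\}\,\bar u(z^\circ),\qquad\tau=0,\qquad\sigma=v/\sqrt{v_0}.
\]
For $v\leq v_0$, the value of $\hld$ lies in $[H-2,5H+1]$. Afterwards it decreases linearly in $v$ with slope $-1/v_0$. This part ends when $\hld=0$, at some $v_1\in[v_0,6Hv_0]$.

Along it, $H/2\leq\hsp\leq6H$. The upper bound holds at $u=0$ by \eqref{eq:piece} and at $u=\bar u(z^\circ)$ by Lemma~\ref{lem:spiral}(a), and hence between them by convexity. The lower bound holds because $\ell_{\pi^\circ,t_0}$ decreases along this part to its value at $y^\circ(t_0)$.

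\paragraph{Spiral.}
Keep $\sigma$ fixed and follow \eqref{eq:path} until $\hsp=0$. We continue to write $y^\circ(t)$ for this path with $\sigma$ appended. By Lemma~\ref{lem:spiral}(a), it ends at a time $T$ with $1/10\leq T-t_0\leq2/3$. Lemma~\ref{lem:order}(b,c) keeps $z$ in $Q\cap Z_{m+1}$.

We have $\hld\leq0$ on this part, because the expression defining $\hld$ is nonincreasing in $t$ for each fixed $j$ and $z'$. Indeed, its $z$-terms grow at rate at most $4H\nu$, and its $\tau$-term falls at rate $2S(\pi^\circ)$. Its positive-part term does not grow, since
\[
 \frac d{dt}\ip{\bar u(z')}u\geq\sqrt{t_0/t}\,\bigl(\Lambda^2/2-N|\alpha|\bigr)\geq0 .
\]

\paragraph{Drift.}
Let $y_\infty$ be the point with $\tau=H$ and all other variables zero. The last part is the segment from $y^\circ(T)$ to $y_\infty$. At $y_\infty$ we have $\hld\leq0$ and $\hsp\leq-2$. By convexity, both functions are nonpositive on the segment.

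\medskip
Let $\Gamma$ be the union of the three parts. On $\Gamma$,
\[
 z\in Q\cap Z_{m+1},\qquad\norm y\leq n,\qquad\hbx=0,\qquad\mu_0H^2\leq\hfl\leq2\mu_0H^2 .
\]

The function $\hop$ is never maximal within distance $\delta_0$ of $\Gamma$. On the loading part, and on the spiral while $t-t_0\leq1/18$, we have $\hsp\geq H/4$ and $\hop\leq1$. On the rest of $\Gamma$ we have $\tau\geq\sqrt H/7$, so the bracket in $\hop$ is at most $-H/2$. A displacement of $\delta_0$ changes $\hsp$, $\hop$, and that bracket by $\tO(n^{-3})$, which proves the claim.

These bounds also show that $\hfl$ dominates on the drift segment. Hence $\nabla f(y)=\mu_0(y-y_\infty)$ there, and gradient descent started on the segment stays on it.

\subsection{Gradient descent follows the path}
Convexity prevents discretization errors from growing. Call a piecewise smooth path $y^\circ$ an \emph{approximate flow} if it has duration at most one, satisfies $\norm{y^\circ}\leq n$, and admits affine minorants $\ell_t\leq h$ with
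\[
 \int\norm{\dot y^\circ(t)+\nabla\ell_t}\,dt=\tO(\varepsilon_0),\qquad
 \int(h-\ell_t)(y^\circ(t))\,dt=\tO(\varepsilon_0^2).
\]

\begin{lemma}[Tracking]
\label{lem:track}
The loading and spiral parts are approximate flows. Suppose that an iterate of gradient descent on $f$, with step sizes at most $1/L_0$, is within $\tO(\varepsilon_0)$ of the start of an approximate flow. Then the iterates stay within $\tO(\varepsilon_0)$ of that path until the run ends or an iterate is within $\tO(\varepsilon_0)$ of its endpoint.
\end{lemma}

\begin{proof}
On the spiral, take $\ell_t=\ell_{\pi^\circ,t}$. The first integral vanishes, and the second is at most $2\mu_0H^2$.

On the loading part, form a minorant of $\hld$ by fixing a maximizing $j$ and taking $z'=z^\circ$. Replace the positive part by its argument for $v<v_0$ and by zero for $v>v_0$. The negative slope of this minorant agrees with $dy^\circ/dv$ in $u$ and $\sigma$, and its other components have norm at most $4$. By Lemma~\ref{lem:order}(a), the map $z'\mapsto\ip{\bar u(z')}u/U$ is $1$-Lipschitz here. The minorant therefore falls short of $\hld$ by at most
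\[
 \max_{z'}\Bigl\{E\norm{z'-z^\circ}-\frac\nu2\norm{z'-z^\circ}^2\Bigr\}=\frac{E^2}{2\nu}=\frac{\varepsilon_0}2 .
\]
Let $\ell_t$ be $n^9$ times this minorant, where $t=v/n^9$. The first integral is at most $4v_1=\tO(\varepsilon_0)$. The shortfall contributes at most $v_1\varepsilon_0/2$ to the second. In addition, $h$ exceeds $n^9\hld$ by at most $6H$, and only when $n^9\hld\leq6H$. This lasts for time at most $6Hv_0/n^{18}$, so it also contributes $\tO(\varepsilon_0^2)$.

For the tracking claim, interpolate the iterates linearly to a path $y(t)$, spending time $\eta_k$ on step $k$. Put $e=y-y^\circ$, and consider the times up to which $\norm e\leq1$. On step $k$, we have $\dot y=-\mu_0y_k-g$, where $g\in\partial h(y_k^\flat)$ and $\norm{y_k}\leq2n$. The speed is at most $2G$, so $\norm{y(t)-y_k^\flat}\leq3G/L_0$. Hence
\[
 h(y^\circ)\geq h(y)-\ip ge-6\varepsilon_0^2,\qquad
 h(y)\geq\ell_t(y^\circ)+\ip{\nabla\ell_t}e .
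\]
Adding these inequalities gives
\[
 \frac12\frac d{dt}\norm e^2\leq(h-\ell_t)(y^\circ)+6\varepsilon_0^2+\bigl(\norm{\dot y^\circ+\nabla\ell_t}+2n\mu_0\bigr)\norm e .
\]
After integration, the largest error $\bar e$ satisfies $\bar e^2\leq\tO(\varepsilon_0^2)+\tO(\varepsilon_0)\bar e$. Thus $\bar e=\tO(\varepsilon_0)<1$, and the estimate holds for the whole duration. If the run lasts that long, the last iterate before the final time is within $\bar e+2G/L_0$ of the endpoint.
\end{proof}

\subsection{Undiscovered coordinates are inactive near the path}
Closeness is not enough, because a server can amplify any nonzero signal. The next lemma shows that the signal is exactly zero. Let $Y=\{y:z\in Z_{m+2}\}$.

\begin{lemma}[Exact invariance]
\label{lem:invariant}
If $y\in Y$ and $\dist(y,\Gamma)\leq\delta_0/2$, then $\nabla f(y)\in Y$.
\end{lemma}

\begin{proof}
We first show that $h$ has a subgradient in $Y$ at every $y\in Y$ within distance $\delta_0$ of $\Gamma$. It suffices to check this for a function that attains the maximum. The claim is immediate for $\hbx$ and $\hfl$, and $\hop$ is not maximal.

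Consider $\hld$. Since $|z_{m+2}|\leq\delta_0$, every maximizing index $j$ is at most $m+2$. By \eqref{eq:cone}, the positive part is at most $1+\delta_0/\sqrt U\leq2$. Comparing a maximizing $z'$ with the projection of $z$ onto $Q$ gives
\[
 \tfrac\nu2\norm{z'-z}^2\leq\tfrac\nu2\delta_0^2+2E,\qquad\text{so}\qquad\norm{z'-z}\leq3n^{-4}.
\]
Thus $|z_j'|\leq1/(4n)$ for $j\geq m+2$. Set the entries of $z'$ beyond $m+2$ to zero. This leaves $\bar u(z')$ unchanged by Lemma~\ref{lem:order}(b), and it does not increase $\norm{z'-z}$. Some maximizer therefore lies in $Z_{m+2}$, and it supplies a subgradient in $Y$.

Consider $\hsp$, which does not depend on $\sigma$. There are three cases.
\begin{itemize}
\item Near the loading part with $v\leq v_0$, we have $n^9\hld\geq n^9(H-2)-\tO(n)$ and $\hsp\leq7H$. Hence $\hsp$ is not maximal.
\item Near the rest of the loading part, or near the spiral, Lemma~\ref{lem:spiral}(b) supplies a subgradient in $Y$.
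\item Near the drift segment, write $y=(1-\theta)y^\circ(T)+\theta y_\infty+e$ with $\theta\in[0,1]$ and $\norm e\leq\delta_0$. If $\theta\leq n^{-5}$, then $\norm{y-y^\circ(T)}\leq\sqrt T\,n^{-3}$ and Lemma~\ref{lem:spiral}(b) applies again. Otherwise, convexity and the value bound in that lemma give
\[
 \hsp(y)\leq(1-\theta)\hsp(y^\circ(T)+e)+\theta\,\hsp(y_\infty+e)\leq\tO(\delta_0)-\theta<0 .
\]
Since $\hbx\geq0$, the function $\hsp$ is not maximal.
\end{itemize}

Now let $y$ be as in the lemma, and let $p$ minimize $h+L_0\norm{\cdot-y}^2/2$ over $Y$. Then $\norm{p-y}\leq G/L_0$. For $y'$ near $p$, its projection $y''$ onto $Y$ is within $\delta_0$ of $\Gamma$. A subgradient at $y''$ that lies in $Y$ gives $h(y')\geq h(y'')$. Also, $\norm{y'-y}\geq\norm{y''-y}$. Thus $p$ is a local, and hence global, minimizer over the whole space. We conclude that $y^\flat=p\in Y$, and \eqref{eq:prox} gives $\nabla f(y)\in Y$.
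\end{proof}

\subsection{Arbitrary starting points and the global minimizer}
It remains to bring an arbitrary broadcast to the start of a reference path and to evaluate the gradient at $z_*$.

\begin{proof}[Proof of Proposition~\ref{prop:chain}]
Suppose the auxiliary variables vanish and $\dist(z,Q)>\varepsilon_0$. The four functions other than $\hbx$ are at most $n^9(6H+2\dist(z,Q))$, so $\hbx$ dominates. By \eqref{eq:prox}, $y-y^\flat$ is then a positive multiple of the outward normal $z^\flat-\operatorname{proj}_Q(z^\flat)$. Each nonzero entry of this normal has the sign of $z_j^\flat$, so the normal vanishes wherever $z_j=0$. The step therefore keeps $z\in Z_m$ and keeps the auxiliary variables at zero.

If some iterate has $\dist(z,Q)\leq\varepsilon_0$, take the first one and set $z^\circ=\operatorname{proj}_Q(z)\in Z_m$. Apply Lemma~\ref{lem:track} to the loading part and then to the spiral. The iterates stay within $\tO(\varepsilon_0)$ of $\Gamma$ until one is within $\tO(\varepsilon_0)$ of $y^\circ(T)$.

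From then on, compare the run with gradient descent started at $y^\circ(T)$ with the same step sizes. The comparison run stays on the drift segment. Gradient steps of size at most $1/(L_0+\mu_0)$ are nonexpansive, so the distance between the runs never increases. All iterates after entry are thus within $\tO(\varepsilon_0)\leq\delta_0/2$ of $\Gamma$. Lemma~\ref{lem:invariant} and induction keep them in $Y$, which proves (a).

At $z_*$ with zero auxiliary variables, we have $\hbx=0$, $\hld<0$, $\hsp<0$, and $\hop=\hfl+3\mu_0nH^2$. Hence $\hop$ dominates, and $\nabla f=\mu_0y+\nabla\hop$. Each $z$-component equals $-3\mu_0H+3\mu_0H=0$. The $\tau$-component equals $-\mu_0(H+180nH^{3/2})$, and all other components vanish. This proves (b).
\end{proof}

\end{document}
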